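\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{url}

\newtheorem{theorem}{Theorem}
\newtheorem{result}{Result}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\V}{\mathcal{V}}
\newcommand{\p}{\mathcal{P}}
\newcommand{\pp}{\mathcal{P}'}
\newcommand{\rr}{\mathcal{R}'}
\newcommand{\score}{\operatorname{score}}

\title{A Direct Proof that Knapsack Voting is Strategy-proof\\ under $\ell_1$ Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Knapsack Voting divides a fixed budget among projects that can be partly funded, by paying for the individual dollars that receive the most votes. Goel, Krishnaswamy, Sakshuwong and Aitamurto proved that, with a fixed consistent tie-breaking order, the rule is strategy-proof and welfare-maximizing when a voter's cost is the $\ell_1$ distance from her ideal allocation. We give a direct proof. A profitable misreport would have to lift a dollar that the voter wants above a dollar that she does not want, and no misreport can do that. The argument uses no intermediate ballots, no induction and no case analysis. It also applies to real-valued allocations with ties broken project by project, and the version for balanced budgets with revenues follows by a change of variables.
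\end{abstract}

\section{Introduction}\label{sec:intro}
In participatory budgeting, the residents of a city decide by vote how some of its money is spent. Knapsack Voting, studied by Goel et al.\ \citep{goel}, asks each resident for a complete budget and then funds the dollars that appear in the most proposals. Their main theorem says that a voter who wants the outcome close to her ideal budget, in $\ell_1$ distance, can do no better than to propose that budget, and that truthful proposals lead to maximum welfare. The rule is easy to explain to a voter, which raises a question: can the reason for voting truthfully be explained just as easily? We show that it can, by looking at only two dollars.

We set up the model in Section \ref{subsec:model}, state the result in Section \ref{subsec:contrib}, and compare our argument with earlier ones in Section \ref{subsec:related}.

\subsection{Modeling assumptions: allocations and utilities}\label{subsec:model}
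The model is that of \citep[Section 2]{goel}. There are finite sets $\V$ of voters and $\p$ of projects. Project $p$ has a positive integer cost $c_p$, and the budget is an integer $B$ with $0 \le B \le \sum_p c_p$.

\begin{definition}[Allocation]
An allocation is an integer vector $w=(w_p)_{p\in\p}$ with $0\le w_p\le c_p$ and $\sum_p w_p=B$.
\end{definition}

Votes and outcomes are allocations. Thus projects may be partly funded, and the whole budget is spent. Each voter $v$ has an ideal allocation $w^v$.

\begin{definition}[$\ell_1$ cost and Overlap utility]
For voter $v$, an outcome $w$ has $\ell_1$ cost $\sum_p|w_p-w^v_p|$ and Overlap utility $\sum_p\min\{w_p,w^v_p\}$.
\end{definition}

A rule is \emph{strategy-proof} if, however the others vote, no vote gives $v$ a better outcome than $w^v$ does. It is \emph{welfare-maximizing} if truthful votes yield an allocation of least total cost, or of greatest total utility.

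\subsection{Our contributions}\label{subsec:contrib}
We give a simpler proof of the main result of \citep{goel}.

\begin{result}[Goel et al.]\label{res:main}
For every fixed consistent tie-breaking order, Knapsack Voting is strategy-proof and welfare-maximizing, both for $\ell_1$ costs and for Overlap utilities.
\end{result}

Our contribution is the proof of strategy-proofness (Theorem \ref{thm:sp}). It compares the truthful outcome directly with the outcome of an arbitrary misreport. The welfare statement (Theorem \ref{thm:welfare}) is a one-line double count, which we take from \citep{goel} and include so that the proof of Result \ref{res:main} is complete.

The material after Section \ref{subsec:sp} is not needed for Result \ref{res:main}. We deduce the theorem for balanced budgets with revenues, which has a separate proof in \citep{goel} (Section \ref{subsec:revenue}). We show what fails for general additive utilities (Section \ref{subsec:additive}). Finally, we carry the argument over to real-valued allocations and to votes for whole projects, with ties broken project by project and partial funding allowed (Appendix \ref{app:ext}).

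\subsection{Related Work}\label{subsec:related}
The theorem descends from the strategy-proofness of approval voting under dichotomous preferences \citep{brams}. For budgets, Lindner, Nehring and Puppe \citep{lindner} had already proved a strategy-proofness theorem for the rule that minimizes total distance on a discrete simplex. Goel et al.\ \citep{goel} split projects into dollars and relate $\ell_1$ cost to overlap, and we use both ideas. Their proof turns a best response into the truthful vote by a sequence of exchanges. They choose each exchange so that the ballot stays valid, observe that it replaces at most one winning dollar, and check in two cases that the voter does not lose.

Once projects are split into dollars, Knapsack Voting is multi-winner approval voting on a restricted set of ballots. That rule is known to be strategy-proof for voters who count their approved winners. Aziz et al.\ \citep{aziz} note the fact, and Peters \citep[Section 3.1]{peters} indicates the reason and leaves the check to the reader. The shortest written proof we know, and the closest to ours, is that of Lackner and Skowron \citep[Proposition A.4]{lackner}. It also moves through intermediate ballots, determining what adding one approval and what deleting one approval can do to the winning set. Our proof needs neither the sequence of ballots nor these two analyses. The fact it does use, that a voter cannot raise a candidate she already approves or lower one she does not, is standard; see for instance \citep[Section 6.2]{grandi} for single-winner elections. We have not found our argument in print, although one this short may be folklore.

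A second approach is due to Freeman et al.\ \citep{freeman}. They prove that all ``moving phantom'' mechanisms are strategy-proof, by first changing the report and then moving the phantoms, and they show that a welfare-maximizing rule belongs to this class. Schmidt-Kraepelin et al.\ \citep{discrete} develop an integral version, and Cembrano et al.\ \citep{cembrano} compare the welfare of such mechanisms. This approach covers many rules that we do not treat, but applying it to Knapsack Voting requires a representation of the rule by medians.

\section{Knapsack Voting: Comparing two dollars}\label{sec:knapsack}
Split each project $p$ into \emph{dollars} $D^p_1,\dots,D^p_{c_p}$, and let $\pp$ be the set of all dollars. A subset of $\pp$ is \emph{consistent} if it consists of an initial run of the dollars of each project. We identify an allocation $w$ with the consistent set $S=\{D^p_t : t\le w_p\}$, which has size $B$, and write $S_v$ for the set corresponding to $w^v$. The Overlap utility of $S$ is then $|S\cap S_v|$. Summing $|x-y|=x+y-2\min\{x,y\}$ over the projects gives
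\begin{equation}\label{eq:overlap}
\sum_{p}|w_p-w^v_p| \;=\; B+|S_v|-2\,|S\cap S_v| .
\end{equation}
So lowering the cost is the same as raising the overlap, for one voter or in total.

Fix a linear order $\prec$ on $\pp$ for breaking ties. We require it to be \emph{consistent}, meaning that $D^p_1\prec D^p_2\prec\dots\prec D^p_{c_p}$ for each $p$.

\begin{definition}[Knapsack Voting]\label{def:knapsack}
\leavevmode
\begin{itemize}
\item Each voter submits an allocation, and $\score(j)$ is the number of votes that contain dollar $j$.
\item Dollar $j$ \emph{beats} dollar $k$ if it has a higher score, or the same score and $j\prec k$.
\item The outcome is the set of the first $B$ dollars in this ranking.
\end{itemize}
\end{definition}

In particular, every dollar in the outcome beats every dollar outside it. The outcome is an allocation, because an earlier dollar of a project has at least the score of a later one and wins a tie against it.

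\subsection{Strategy-proofness and welfare under $\ell_1$ costs}\label{subsec:sp}

\begin{theorem}\label{thm:sp}
Knapsack Voting is strategy-proof under $\ell_1$ costs and under Overlap utilities.
\end{theorem}

\begin{proof}
Fix the other votes. Let $S$ be the outcome when $v$ votes $S_v$, and suppose that another vote yields an outcome $S'$ that she strictly prefers. By \eqref{eq:overlap}, $S'$ has more dollars inside $S_v$ than $S$ has. Since $|S'|=|S|$, it has fewer dollars outside $S_v$. So there are dollars
\[
a\in S'\setminus S \ \text{ with } a\in S_v,
\qquad\qquad
b\in S\setminus S' \ \text{ with } b\notin S_v .
\]
When $v$ is truthful, $b$ is funded and $a$ is not, so $b$ beats $a$. Her truthful vote contains $a$ and omits $b$, so changing it can neither raise the score of $a$ nor lower the score of $b$. Hence $b$ still beats $a$ after the change. This contradicts $a\in S'$ and $b\notin S'$.
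\end{proof}

\begin{theorem}\label{thm:welfare}
Knapsack Voting is welfare-maximizing under $\ell_1$ costs and under Overlap utilities.
\end{theorem}

\begin{proof}
With truthful votes, every set $S$ of $B$ dollars satisfies $\sum_{v}|S\cap S_v|=\sum_{j\in S}\score(j)$, since both sides count the pairs $(v,j)$ with $j\in S\cap S_v$. The $B$ dollars of highest score maximize the right side. By \eqref{eq:overlap}, they also minimize the total cost.
\end{proof}

This completes the proof of Result \ref{res:main}. Note that a misreport can win the voter a dollar that she wants. Theorem \ref{thm:sp} says that she then loses another one.

\begin{example}\label{ex:swap}
Projects $x\prec y\prec z$ cost one dollar each, and $B=2$. Two voters submit $\{x,y\}$ and $\{x,z\}$. The third voter has the following options.
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
Her vote & Scores of $x,y,z$ & Outcome\\ \hline
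$\{x,y\}$ & $3,2,1$ & $\{x,y\}$\\
$\{y,z\}$ & $2,2,2$ & $\{x,y\}$\\
$\{x,z\}$ & $3,1,2$ & $\{x,z\}$\\ \hline
\end{tabular}
\end{center}
If her ideal allocation is $\{y,z\}$, then reporting $\{x,z\}$ gains $z$ and loses $y$.
\end{example}

\subsection{An extension to balanced budgets with revenues}\label{subsec:revenue}
In \citep[Section 2.2]{goel}, voters also choose how the money is raised. Each revenue source $r$ can supply up to $c_r$ dollars, and $\rr$ is the set of all revenue dollars. Votes and outcomes are \emph{balanced pairs}: consistent sets $S\subseteq\pp$ and $R\subseteq\rr$ with $|S|=|R|$. The $\ell_1$ cost is summed over both projects and sources.

A spending dollar is scored as before, and the score of a revenue dollar is minus the number of votes that omit it. Each of $\pp$ and $\rr$ is ranked by score and a fixed consistent order. The rule takes the first $m$ dollars of each, where $m$ maximizes their total score. If several values of $m$ do so, it always takes the largest (or always the smallest).

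\begin{theorem}\label{thm:revenue}
For balanced budgets, with ties broken as above, this rule is strategy-proof and welfare-maximizing under $\ell_1$ costs.
\end{theorem}

\begin{proof}
Regard the revenue \emph{forgone} at source $r$ as spending on a new project of cost $c_r$, whose dollars are those of $r$ numbered backwards. The pair $(S,R)$ becomes the set $S\cup(\rr\setminus R)$. This is a bijection from balanced pairs to allocations of the fixed budget $|\rr|$, and it preserves $\ell_1$ distances.

Apply this map to the votes. The score of each revenue dollar changes sign. So the new total score of $S\cup(\rr\setminus R)$ is the old total score of $(S,R)$ plus the new total score of $\rr$, and the last term does not depend on $(S,R)$. The two elections therefore have the same maximizers.

To break ties in the new election, keep the order on $\pp$, reverse the order on $\rr$, and put all of $\pp$ first (or last). The ranking of $\pp$ is unchanged and that of $\rr$ is reversed, so the new outcome corresponds to the first $m$ dollars of each old ranking, for some optimal $m$. Since ties between the two sides go to $\pp$ (or to $\rr$), this $m$ is the largest (or smallest) optimal value. The two rules thus agree, and Theorems \ref{thm:sp} and \ref{thm:welfare} apply.
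\end{proof}

\subsection{A limitation under additive utilities}\label{subsec:additive}
Theorem \ref{thm:sp} does not extend to general additive utilities. In Example \ref{ex:swap}, let the third voter value $x,y,z$ at $1,2,3$. Her favorite allocation is $\{y,z\}$, but her unique best response is $\{x,z\}$, which gives her utility $4$ instead of $3$.

For such utilities, \citep[Section 2.3]{goel} states a separate ``partial'' strategy-proofness theorem. It asserts that some best response, whenever it contains a dollar $j$, also contains every dollar that wins without the voter and is worth at least as much to her as $j$. The same example shows that this is false as stated in the arXiv version. The unique best response contains $x$ and omits $y$, although $y$ wins without her and is worth more than $x$. Result \ref{res:main} is unaffected.

\section{Conclusions}
The strategy-proofness of Knapsack Voting under $\ell_1$ costs rests on two facts. Since the budget is fixed, a voter can gain only if some dollar she wants overtakes some dollar she does not want. And her truthful vote already does all that she can do for the first dollar against the second.

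\appendix
\section{Extending the proof to other voting models}\label{app:ext}
Goel et al.\ \citep{goel} remark that their results carry over to the two models below. We check that the proofs above do.

\subsection{Real-valued allocations}
Let costs, budget and allocations be real. Replace $\pp$ by $\{(p,t):0<t\le c_p\}$, identify $w$ with $\{(p,t):0<t\le w_p\}$, and let $|\cdot|$ denote total length. Score points as before, and break ties first by a fixed order on projects and then by smaller $t$.

Each project splits into finitely many intervals $(s,t]$ of constant score. The ranking lists these intervals one after another, each from left to right. Fund them in this order until $B$ is spent, ending with a piece $(s,t']$ of the last one. Scores do not increase along a project, so the outcome is an allocation. Every funded point beats every unfunded point.

\begin{observation}
With this tie-breaking, Theorems \ref{thm:sp} and \ref{thm:welfare} hold for real-valued allocations.
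\end{observation}

\begin{proof}
Identity \eqref{eq:overlap} and the proof of Theorem \ref{thm:sp} are unchanged; the points $a$ and $b$ exist because a set of positive length is nonempty. With truthful votes, the total overlap of an allocation $T$ is the integral of the score over $T$. If $S$ is the outcome, then $S\setminus T$ and $T\setminus S$ have equal length, and every score on the first set is at least every score on the second. So $S$ maximizes the integral.
\end{proof}

\subsection{Votes for whole projects}
In the \emph{approximately integral} model, votes and ideal sets consist of whole projects of total cost at most $B$. Projects are funded in decreasing order of their number of votes, with ties broken by a fixed order. The first project that does not fit receives the rest of the budget.

\begin{observation}
Theorems \ref{thm:sp} and \ref{thm:welfare} hold in the approximately integral model.
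\end{observation}

\begin{proof}
Let $\prec$ list the dollars project by project, in the given order. All dollars of a project have the same score, so they are consecutive in the ranking, and the first $B$ dollars form the outcome just described. Neither \eqref{eq:overlap} nor the proofs of the two theorems require a vote or an ideal set to have size $B$.
\end{proof}

\end{document}
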